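\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\wC}{\widetilde{C}}
\newcommand{\Ef}{E_{\mathrm{full}}}
\allowdisplaybreaks

\begin{document}
\title{The Reliability Function of Private Noisy\\ Twenty Questions Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study noisy twenty questions estimation with an eavesdropper who sees the queries but not the responses, and ask how fast the excess-resolution probability can decay at a given resolution decay rate. Under the privacy constraint of Sun and Zhou, with symmetric query-dependent noise and a privacy level that grows subexponentially, we determine this reliability function at every rate. It equals Burnashev's non-private exponent above an explicit critical rate and is strictly smaller below it. We then impose full privacy, under which the queries must be asymptotically independent of the entire target. Here we determine the reliability function at zero rate and on an interval of rates ending at capacity. In particular, on every query-independent channel with positive transition probabilities, Burnashev's exponent is attained at high rates by queries with vanishing leakage. The procedure behind this result checks its estimate without pointing to it, using a query built from the channel noise.
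\end{abstract}

\section{Introduction}

In the game of R\'enyi~\cite{renyi} and Ulam~\cite{ulam}, a questioner locates a target $S\in[0,1)$ by asking an unreliable oracle whether $S$ belongs to sets of her choice. With $N$ queries on average, she can reach resolution $e^{-NR}$ except with probability $e^{-NE}$. The largest $E$ for a given rate $R$ is the reliability function. For adaptive query procedures it is Burnashev's exponent $\wC(1-R/C_0)$, where $C_0$ is the capacity of the channel and $\wC$ is the largest divergence between its rows~\cite{burnashev}. Kaspi, Shayevitz and Javidi~\cite{kaspi} extended this formula to noise that grows with the size of the query. Non-adaptive queries with a variable stopping time achieve Forney's exponent~\cite{forney}, whose slope at capacity is $-1$ rather than $-\wC/C_0$.

The usual way to obtain this gain gives the target away. Following Yamamoto and Itoh~\cite{yi}, the questioner forms a tentative estimate and then asks, many times over, ``Is $S$ in this tiny interval?'' An eavesdropper can read the estimate off the question. Search that hides the target from such an eavesdropper was introduced by Tsitsiklis, Xu and Xu~\cite{txx} and developed in~\cite{xu,xxy} for comparison queries. For noisy responses, Xu, Xu and Yang~\cite{xxy} found the query complexity up to constant factors. Sun and Zhou~\cite{sz} formulated the problem for arbitrary query sets and query-dependent noise. They proved achievability bounds, evaluated them at a fixed excess-resolution probability, and left the converse open. Thus it was not known how much of the benefit of adaptivity privacy takes away.

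We answer this question in terms of the reliability function. First, under the constraint of~\cite{sz} with a subexponentially growing privacy level, we give a single-letter formula, with a matching converse, at all rates (Theorem~\ref{th1}). Privacy is free exactly above a critical rate, which lies between $C_0/2$ and $2C_0/3$. Second, we consider queries that reveal asymptotically nothing about the target. One would expect such queries to be no better than non-adaptive ones, and~\cite{sz} identifies the absence of leakage with non-adaptive querying. We show that an exponentially small leakage suffices for an exponent of Burnashev's form at all rates near capacity, and that this exponent is optimal (Theorem~\ref{th2}).

We borrow several ideas: the stopping rule of~\cite{forney}, the two phases of~\cite{yi}, the zooming step of~\cite{kaspi}, and the replication of queries across sub-intervals from~\cite{txx,sz}. Our converse combines a two-phase split, in the spirit of Berlin \emph{et al.}~\cite{berlin}, with Plotkin's counting argument~\cite{plotkin}. The closest precedent we know for Theorem~\ref{th2} is due to Draper \emph{et al.}~\cite{draper}, who attain Burnashev's exponent while feeding back only a hash of the tentative decision. That hash still carries information about the message. G\"und\"uz, Brown and Poor~\cite{gunduz} used the fact that signals computed from the noise alone leak nothing, in their study of secrecy rates with Gaussian feedback.

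\section{Problem Formulation}

\subsection*{Notation}
Logarithms are natural and $[m]=\{1,\ldots,m\}$. We write $D(\cdot\|\cdot)$ for the Kullback-Leibler divergence, $\|\cdot\|$ for total variation distance, and $|\calA|$ for Lebesgue measure. Asymptotic notation refers to $N\to\infty$.

\subsection{Twenty Questions with an Eavesdropper and Query-Dependent Noise}

At time $i$ the questioner uses her private randomness $\omega$ and the past responses $Y^{i-1}$ to choose a measurable query $\calA_i\subseteq[0,1)$. Let $q_i=|\calA_i|$, and let $x_i(s)$ be the indicator of $s\in\calA_i$, assumed jointly measurable in $s$ and the query. The response $Y_i$ lies in a finite alphabet $\calY$ and is drawn from $W_{q_i}(\cdot|x_i(S))$. We write $W_{q,x}=W_q(\cdot|x)$. Throughout, $W_q(y|x)$ is positive and continuous in $q\in[0,1]$. Hence all single-letter log-likelihood ratios are bounded in absolute value by a constant $\kappa$.

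At a stopping time $\tau$ the questioner outputs $\hat S$. The eavesdropper knows the procedure and observes the transcript $U=(\calA_1,\ldots,\calA_\tau)$, including its length.

\subsection{Definition of Private Query Procedures}

\begin{definition}
An $(N,\delta,\varepsilon)$ query procedure satisfies $\bbE[\tau|S=s]\le N$ and $\Pr\{|\hat S-s|>\delta\,|\,S=s\}\le\varepsilon$ for all $s$.
\begin{itemize}
\item It is \emph{$L$-private} if, for uniform $S$, every estimate $\tilde S$ computed from $U$ satisfies
\begin{equation}
\Pr\Big\{|\tilde S-S|\le\frac{2k-1}{2L}\Big\}\le\frac{2k-1}{L},\qquad k=1,\ldots,\lceil L/2\rceil. \label{priv}
\end{equation}
\item It has \emph{leakage} at most $\eta$ if some law $P^*$ satisfies $\|P_{U|S=s}-P^*\|\le\eta$ for all $s$.
\end{itemize}
\end{definition}

Condition \eqref{priv} is that of~\cite{sz}, where it is written with a supremum over priors. A constant guess defeats any procedure when the prior is concentrated near that guess, so we use the uniform prior, as in the Bayesian setting of~\cite{xxy}. Leakage at most $\eta$ is a prior-free guarantee. It implies \eqref{priv} for all $L$ at once, up to an additive $\eta$.

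A pair $(R,E)$ is achieved by a sequence of $(N,\delta_N,\varepsilon_N)$ procedures if
\[
\liminf_{N\to\infty}\frac{-\log\delta_N}{N}\ge R,\qquad \liminf_{N\to\infty}\frac{-\log\varepsilon_N}{N}\ge E.
\]
Given privacy levels $L=L_N$, let $E_L(R)$ be the supremum of the exponents achieved at rate $R$ by $L_N$-private procedures. Let $\Ef(R)$ be the same supremum for \emph{fully private} sequences, namely those whose leakage tends to zero.

\section{Main Results}

\subsection{Preliminaries}

Let $I_q$ be the mutual information across $W_q$ with input $\mathrm{Bern}(q)$. Define
\[
C=\max_q I_q,\qquad \wC=\max_{q,x}D(W_{q,x}\|W_{q,1-x}),\qquad
G=\max_q\, q(1-q)\big[D(W_{q,0}\|W_{q,1})+D(W_{q,1}\|W_{q,0})\big].
\]
The constant $C$ is the best non-adaptive rate~\cite{kaspi} and is the capacity used in~\cite{sz}. We assume $C>0$. Each theorem uses one of the following conditions.
\begin{itemize}
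\item[(A)] $\wC=D(W_{0,0}\|W_{0,1})$.
\item[(B)] Each $W_q$ is symmetric, that is, an involution of $\calY$ exchanges its two rows. Moreover, $W_q$ is a degraded version of $W_{q'}$ whenever $q'\le q$.
\end{itemize}
Condition (B) implies (A). It covers binary symmetric channels whose crossover probability grows with the query size and stays below $1/2$. Every query-independent channel satisfies (A), after complementing all queries if necessary.

\subsubsection{Quantities for $L$-privacy}
Write $S=(J+T)/L$, with \emph{index} $J\in\{0,\ldots,L-1\}$ and \emph{offset} $T\in[0,1)$.

\begin{lemma}\label{periodic}
A query procedure is $L$-private if and only if, for uniform $S$, the index $J$ is independent of $(T,U)$.
\end{lemma}

Under (B), let $I(u)$ be the mutual information across $W_0$ with input $\mathrm{Bern}(u)$. Put $C_0=I(1/2)$ and $\theta(u)=2u(1-u)$. For $(\alpha,u,w)\in[0,1]^3$, let
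\begin{equation}
E_1=\wC\big[\alpha\theta(u)+(1-\alpha)\theta(w)\big],\qquad
E_2=\wC\big[\alpha u+(1-\alpha)w\big]-R,\qquad
E_3=\wC(1-\alpha), \label{Es}
\end{equation}
and define
\begin{equation}
F(R)=\max_{(\alpha,u,w):\ \alpha I(u)\ge R}\ \min\{E_1,E_2,E_3\}. \label{F}
\end{equation}

\subsubsection{Quantities for full privacy}
Fix $q$ with $I_q>0$. Let $X\sim P_X=\mathrm{Bern}(q)$ and $Y\sim W_q(\cdot|X)$, and put $\mu(y)=\min_xW_q(y|x)$. Define a \emph{tag} $V\in\calY\cup\{*\}$ by
\begin{equation}
P_{V|XY}(y|x,y)=\frac{\mu(y)}{W_q(y|x)},\qquad P_{V|XY}(*|x,y)=1-\frac{\mu(y)}{W_q(y|x)}. \label{tag}
\end{equation}
One may read $V=y$ as ``the oracle ignored the question and said $y$.'' Since $\Pr\{V=y|X=x\}=\mu(y)$, the tag is independent of $X$.

Now draw $\bar X$ from the posterior $P_{X|Y}(\cdot|Y)$, conditionally independently of $(X,V)$ given $Y$. Let
\begin{equation}
\Delta_q=D(P_X\times P_V\|P_{\bar XV}),
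\end{equation}
the lautum information~\cite{lautum} between $\bar X$ and $V$. We have $\Delta_q>0$, because $P_{\bar X|V=y}=P_{X|Y=y}$ differs from $P_X$ for some $y$. Also, $\Delta_q$ is continuous where $I_q>0$. Set $\Delta=\Delta_p$, where $p$ attains $C$.

\subsubsection{Stopping rule}
Both of our procedures divide $[0,1)$ into equal cells and run in independent rounds. After a round, let $\Lambda(c)$ be the likelihood of that round's responses if the target is in cell $c$. Given a threshold $b>0$, the questioner stops and outputs the center of $c$ if
\begin{equation}
\Lambda(c)\ge e^{b}\sum_{c'\ne c}\Lambda(c'). \label{rule}
\end{equation}
If no cell qualifies, she starts a new round.

Under a uniform prior the posterior is proportional to $\Lambda$, so the error probability given that a round stops is at most $e^{-b}$. Suppose that the probabilities of stopping, and of stopping at a wrong cell, do not depend on the true cell. Then the whole procedure has error probability at most $e^{-b}$ for every target.

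\subsection{Our Two Private Query Procedures}

\subsubsection{An $L$-private procedure}\label{proc1}
Here the offset selects the words that the oracle sends, and the index only rotates them. Assume (B). Fix $(\alpha,u,w)$, a rate $R'$, integers $K$ and $m$, and a prime $\ell$. Let $M_0=\lceil e^{NR'/m}\rceil$ and $d=\lceil\log_\ell L\rceil$.

In each round, divide the range of offsets into $KM_0^m$ equal intervals. Label them by $\bt=(t_0,\ldots,t_m)\in[K]\times[M_0]^m$ through a uniformly random bijection. Identify the $L$ indices with distinct vectors of $\bbF_\ell^d$. A cell is a pair $(j,\bt)$. Cells whose $j$ is an unused vector are \emph{virtual}. They occupy no part of $[0,1)$, but are assigned answers and likelihoods like the others.

\emph{Step 1 (zoom).} For each value in $[K]$, ask $\lceil\sqrt N\rceil$ times whether $t_0$ has that value, and form the maximum likelihood (ML) estimate $\hat t_0$. Cells with $t_0\ne\hat t_0$ belong to no later query of the round, so all queries have size at most $1/K$. The questioner degrades each response so that the channel is exactly $W=W_{1/K}$.

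The remaining queries come in \emph{frames} of length $\ell$. Before frame $f$, the questioner assigns a word $g_f(\bt)\in\{0,1\}^\ell$ to each label and draws an independent uniform vector $r_f\in\bbF_\ell^d$. She poses the $\ell$ queries whose true answers for cell $(j,\bt)$ are $g_f(\bt)$, cyclically shifted by $\langle r_f,j\rangle\in\bbF_\ell$. Every word not specified below is all-zero.

\emph{Step 2 (index).} For $\lceil\sqrt{Nd}\rceil$ frames, labels with $t_0=\hat t_0$ get the word $10\cdots0$. Form the ML estimate $\hat\jmath\in\bbF_\ell^d$ from these frames, assuming $t_0=\hat t_0$.

\emph{Step 3 (offset).} There are $m$ blocks of $\lfloor\alpha N/(m\ell)\rfloor$ frames each. For block $k$, draw $M_0$ codewords with i.i.d.\ $\mathrm{Bern}(u)$ entries. Each label with $(t_0,\ldots,t_{k-1})=(\hat t_0,\ldots,\hat t_{k-1})$ gets codeword number $t_k$, cut into frames. Undo the shifts $\langle r_f,\hat\jmath\rangle$ in the responses and form the ML estimate $\hat t_k$.

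\emph{Step 4 (confirmation).} There are $m$ blocks of $\lfloor(1-\alpha)N/(m\ell)\rfloor$ frames each. The label $\hat\bt$ gets words with i.i.d.\ $\mathrm{Bern}(w)$ entries. A label that first differs from $\hat\bt$ in coordinate $k\in\{0,\ldots,m\}$ gets the complements of these words during the first $k$ blocks.

Finally, apply \eqref{rule} to all cells, virtual ones included. If a virtual cell wins, stop with an arbitrary output. All ML ties are broken uniformly.

\subsubsection{A fully private procedure}\label{proc2}
Fix a rational $q$ with $I_q>0$, a number $M$ of cells with $qM$ an integer, lengths $n$ and $n'$, and $\gamma>0$. A round has three steps.

\emph{Step 1 (search).} Pose $n$ independent queries, each a uniformly random union of $qM$ cells. Form the ML estimate $\hat c$, breaking ties uniformly.

\emph{Step 2 (tagging).} For $i\in[n]$, independently draw $V_i\sim P_{V|XY}(\cdot|x_i(\hat c),Y_i)$. \emph{Flag} every cell $c$ with
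\begin{equation}
\sum_{i\in[n]}\log\frac{P_X(x_i(c))}{P_{\bar X|V}(x_i(c)|V_i)}<n(\Delta_q-\gamma). \label{flag}
\end{equation}

\emph{Step 3 (confirmation).} Ask $n'$ times whether the target lies in a flagged cell. Then apply \eqref{rule}.

A wrong cell that explains the responses well must also fit those responses in which the oracle ignored the question. Its answers are therefore correlated with the tags, and it is flagged. The answers of the true cell are independent of the tags, as are those of a typical cell. So the last query separates the target from its serious rivals, while leaving it among almost all of the cells.

\subsection{Results, Discussions and Numerical Illustrations}

\begin{theorem}\label{th1}
Assume (B). Let $R\in(0,C_0)$, $L_N\ge2$ and $\log L_N=o(N)$.
\begin{enumerate}
\item If $L_N\to\infty$, then $E_L(R)=F(R)$.
\item If $L_N=L$ is fixed, then $F(R)\le E_L(R)\le\min\big\{\frac{L}{L-1}F(R),\ \wC(1-R/C_0)\big\}$.
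\item We have $F(0^+)=\wC/2$. Moreover, $F(R)=\wC(1-R/C_0)$ if and only if
\begin{equation}
R\ge R_{\mathrm c}:=\frac{4C_0}{5+4g+\sqrt{1+8g-16g^2}},\qquad\text{where } g=\frac12-\frac{C_0}{\wC}\in\Big(0,\frac12\Big). \label{Rc}
\end{equation}
\end{enumerate}
\end{theorem}

In \eqref{F}, $\alpha$ is the fraction of time spent searching. The parameters $u$ and $w$ are the fractions of queries that contain the target during search and during confirmation. The three exponents belong to three kinds of rival:
\begin{itemize}
\item $E_1$ belongs to the $L-1$ translates of the target, which the eavesdropper must be unable to exclude.
\item $E_2$ belongs to the $e^{NR}$ cells unrelated to the target.
\item $E_3$ belongs to the cells still plausible when the search ends.
\end{itemize}
Without privacy $E_1$ is absent and one takes $w=1$. With privacy, $E_1$ favors $u=w=1/2$ while $E_2$ favors larger values, and the optimum balances the two. Since $F(R)>0$ for all $R<C_0$, the admissible rates also go beyond the rate $C$ of~\cite{sz} whenever $C<C_0$.

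\begin{theorem}\label{th2}
Assume (A). For every $R\in(0,C)$,
\begin{equation}
\max_{\alpha\in[R/C,1]}\Big[\alpha C-R+\min\{\alpha\Delta,(1-\alpha)\wC\}\Big]\ \le\ \Ef(R)\ \le\ \min\Big\{\wC\Big(1-\frac RC\Big),\ G-R\Big\}. \label{sandwich}
\end{equation}
Every exponent strictly below the left-hand side is achieved with leakage $e^{-\Omega(N)}$. In particular,
\begin{equation}
\Ef(R)=\wC\Big(1-\frac RC\Big)\qquad\text{for all } R\in[R_{\mathrm f},C),\quad\text{where } R_{\mathrm f}:=\frac{\wC}{\wC+\Delta}\,C<C. \label{full}
\end{equation}
Furthermore, $\Ef(0^+)=G\le\wC/2$.
\end{theorem}

For a query-independent channel, $C$ is the Shannon capacity, and \eqref{full} is the best exponent of any procedure, private or not~\cite{burnashev}. In coding terms, at high rates the whole reliability gain of feedback is available from feedback that is asymptotically independent of the message. For a query-dependent channel, full privacy limits the rate to the non-adaptive value $C$, but confirmation still proceeds at the rate $\wC$ of the least noisy channel.

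As an illustration, take the binary symmetric channel with crossover probability $0.1+0.3q$ used in~\cite{sz}. In nats, $C\approx0.177$, $C_0\approx0.368$ and $\wC\approx1.758$. By Theorem~\ref{th1}, subexponential privacy levels cost nothing for $R\ge R_{\mathrm c}\approx0.529\,C_0$, where the exponent is about $0.829$. As $R$ decreases to zero, the non-private exponent climbs to $1.758$, whereas $F(R)$ reaches only $0.879$.

For a constant crossover probability $\beta$, one finds $\Delta=-\beta\log(4\beta(1-\beta))$. With $\beta=0.1$ this gives $R_{\mathrm f}\approx0.945\,C$. At $R=0.95\,C$, the optimal fully private exponent is about $0.088$, while Forney's exponent is about $0.019$.

\section{Conclusion}

We determined the reliability function of private twenty questions estimation for symmetric noise and subexponentially growing privacy levels. Under full privacy we determined it at high rates and at zero rate, and showed that a questioner can confirm an estimate at the optimal speed without revealing it. Three cases remain open: the exact value of $E_L(R)$ for fixed $L$ and $R<R_{\mathrm c}$, the value of $\Ef(R)$ for $0<R<R_{\mathrm f}$, and the exact constraint \eqref{priv} with exponentially large $L$. In particular, we do not know whether \eqref{full} holds when the leakage must be exactly zero.

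\appendix

\subsection{Proof of Lemma \ref{periodic}}

Let $\Lambda_n(s)=\prod_{i\le n}W_{q_i}(Y_i|x_i(s))$ and $Z_n=\int_0^1\Lambda_n(s)\,ds$. For uniform $S$, the posterior given $(\omega,Y^\tau)$ has density $\Lambda_\tau/Z_\tau$. Hence the posterior given $U$ also has a density. The index $J$ is independent of $(T,U)$ exactly when this density is almost surely $1/L$-periodic. Periodicity clearly gives \eqref{priv}.

Conversely, let $h(x)=\Pr\{S\in[x,x+1/L]\,|\,U\}$ for $x\in[0,1-1/L]$. This function is continuous, and $\max h\ge1/L$. The eavesdropper may guess the center of the leftmost maximizing interval, so \eqref{priv} with $k=1$ gives $\bbE[\max h]\le1/L$. Thus $h\le1/L$ everywhere, almost surely. But $\bbE[h(x)]=1/L$ for each $x$. So almost surely $h=1/L$ at all rational points, and hence everywhere. Differentiating in $x$ gives periodicity.

\subsection{Proof of the Converse Bounds (Theorems \ref{th1} and \ref{th2})}

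Consider procedures achieving $(R,E)$ with $R,E>0$. By enlarging $\delta$ and $\varepsilon$, we may assume $\delta=e^{-a}$ and $\varepsilon=e^{-b}$, where $a=NR+o(N)$ and $b=NE+o(N)$.

Let $S$ be uniform, and let $S'$ be an independent uniform point. In the setting of Theorem~\ref{th1}, also let $S''=(J''+T)/L$, where $J''$ is chosen uniformly among the indices other than $J$. Write $X_i,X_i',X_i''$ for $x_i(S),x_i(S'),x_i(S'')$, and put
\begin{equation}
\sigma=\tau-\big\lfloor(b-3N^{2/3})/\wC\big\rfloor. \label{sigma}
\end{equation}
The time $\sigma$ need not be a stopping time. It is, however, a function of the transcript, and this lets us combine the next lemma with privacy.

\begin{lemma}\label{path}
Let $Q_i$ be a mixture of the two rows of $W_{q_i}$, with weights depending only on $(q_i,X_i')$. With probability $1-o(1)$, either $\tau>2N$, or $\sigma>0$ and
\begin{align}
\sum_{i\le\sigma}D(W_{q_i,X_i}\|Q_i)&\ge a-2N^{2/3},\label{c1}\\
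\sum_{i\le\tau}D(W_{q_i,X_i}\|W_{q_i,X_i'})&\ge a+b-2N^{2/3},\label{c2}\\
\sum_{i\le\tau}D(W_{q_i,X_i}\|W_{q_i,X_i''})&\ge b-2N^{2/3}.\label{c3}
\end{align}
Inequality \eqref{c3} is asserted only in the setting of Theorem~\ref{th1}.
\end{lemma}

\begin{proof}
Continue the procedure after $\tau$ with empty queries. Let $\mathcal G_n$ be generated by $(S,S',S'',\omega,Y^n)$. Suppose $P_i$ and $P_i'$ are $\mathcal G$-predictable mixtures of the rows of $W_{q_i}$. By the maximal form of Azuma's inequality, with probability $1-o(1)$,
\begin{equation}
\bigg|\sum_{i\le n}\Big[\log\frac{P_i(Y_i)}{P_i'(Y_i)}-D(W_{q_i,X_i}\|P_i')+D(W_{q_i,X_i}\|P_i)\Big]\bigg|\le N^{2/3}\quad\text{for all }n\le2N. \label{azuma}
\end{equation}
We work on $\{\tau\le2N\}$ and discard finitely many events of probability $o(1)$.

\emph{The posterior is already concentrated at time $\sigma$.} Let $\pi_n$ be the law with density $\Lambda_n/Z_n$, and let $\calB=\{s:|s-S|\le2\delta\}$. A sample from $\pi_\tau$ has the same joint law with $\hat S$ as $S$ does. Therefore $\bbE[\pi_\tau(\calB^c)]\le2\varepsilon$, and by Markov's inequality we may assume $\pi_\tau(\calB^c)\le N\varepsilon$.

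Let $P_i$ and $P_i'$ be the laws of the next response under $\pi_{i-1}$ and under $\pi_{i-1}(\cdot|\calB^c)$. Then $\pi_{i-1}(\calB^c)/\pi_i(\calB^c)=P_i(Y_i)/P_i'(Y_i)$. By convexity, $D(W_{q_i,X_i}\|P_i')\le\wC$. So \eqref{azuma} gives
\[
\pi_n(\calB^c)\le N\varepsilon\exp\big(\wC(\tau-n)+2N^{2/3}\big)\qquad\text{for all }n\le\tau.
\]
At $n=\max\{\sigma,0\}$ the right side is at most $Ne^{-N^{2/3}}\le1/2$. Since $\pi_0(\calB^c)\ge1-4\delta$, we conclude that $\sigma>0$ and $\pi_\sigma(\calB)\ge1/2$.

\emph{Proof of \eqref{c1}.} The process $\int_{\calB}\Lambda_n(s)\,ds/\Lambda_n(S)$ is a nonnegative $\mathcal G$-martingale with initial value at most $4\delta$. The process $\prod_{i\le n}Q_i(Y_i)/Z_n$ is a nonnegative martingale with initial value $1$ for the filtration generated by $(S',\omega,Y^n)$. By Ville's maximal inequality, we may assume that they never exceed $4N\delta$ and $N$, respectively. Then
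\[
\frac12\le\pi_\sigma(\calB)\le4N^2\delta\,\frac{\Lambda_\sigma(S)}{\prod_{i\le\sigma}Q_i(Y_i)}.
\]
Now \eqref{azuma}, with $P_i=W_{q_i,X_i}$ and $P_i'=Q_i$, gives \eqref{c1}.

\emph{Proof of \eqref{c2}.} The event $\mathcal E=\{|\hat S-S|\le\delta,\ |\hat S-S'|>\delta\}$ has probability at least $1-\varepsilon-2\delta$. The quantity $\bbE[1_{\mathcal E}\Lambda_\tau(S')/\Lambda_\tau(S)]$ is the probability of $\mathcal E$ when the oracle answers according to $S'$. In that experiment $S$ is independent of $(S',\hat S)$, so the probability is at most $2\delta\varepsilon$. By Markov's inequality we may assume $\Lambda_\tau(S')/\Lambda_\tau(S)\le N\delta\varepsilon$. Then \eqref{azuma} gives \eqref{c2}.

\emph{Proof of \eqref{c3}.} For large $N$ we have $|S-S''|\ge1/L>2\delta$. So the event $\{|\hat S-S''|>\delta\}$ has probability at least $1-\varepsilon$. Its probability is at most $\varepsilon$ when the oracle answers according to $S''$. As above, we may assume $\Lambda_\tau(S'')/\Lambda_\tau(S)\le N\varepsilon$, and \eqref{azuma} gives \eqref{c3}.
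\end{proof}

Fix $\gamma\in(0,1)$. By Markov's inequality, $\Pr\{\tau\le(1+\gamma)N\}\ge\gamma/(1+\gamma)$, which does not tend to zero.

\subsubsection{Upper bounds in Theorem \ref{th1}}
Let $Q^v=vW_{0,1}+(1-v)W_{0,0}$. Choose a finite set of values $v$ such that every $u\in[0,1]$ has $D(Q^u\|Q^v)\le\gamma$ for one of them. For each such $v$, apply Lemma~\ref{path} with
\[
Q_i=vW_{q_i,1-X_i'}+(1-v)W_{q_i,X_i'}.
\]
By data processing and symmetry, the summands in \eqref{c1}, \eqref{c2} and \eqref{c3} are respectively at most
\[
D(W_{0,X_i\oplus X_i'}\|Q^v),\qquad \wC\,1\{X_i\ne X_i'\},\qquad \wC\,1\{X_i\ne X_i''\}.
\]

The conclusions of the lemma involve only $(J,J'',T,U,S')$. By Lemma~\ref{periodic}, given $(T,U,S')$, the pair $(J,J'')$ is uniform over ordered pairs of distinct indices. Hence we can fix a value of $(T,U,S')$ with $\tau\le(1+\gamma)N$ for which the conclusions hold for a fraction $1-o(1)$ of these pairs.

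Let $z_i$ be the fraction of indices $j$ with $x_i((j+T)/L)\ne X_i'$. Query $i$ separates a fraction $\frac{L}{L-1}\theta(z_i)$ of the ordered pairs. Put $\alpha=\sigma/\tau$. Let $u$ and $w$ be the averages of $z_i$ over $i\le\sigma$ and over $\sigma<i\le\tau$.

We now average \eqref{c1}--\eqref{c3} over the pairs. All summands are nonnegative, so the exceptional pairs cost only $o(N)$. For \eqref{c1} we use the identity
\begin{equation}
uD(W_{0,1}\|Q^v)+(1-u)D(W_{0,0}\|Q^v)=I(u)+D(Q^u\|Q^v), \label{ident}
\end{equation}
and for \eqref{c3} we use the concavity of $\theta$. Together with \eqref{sigma}, this yields
\begin{align*}
(1+\gamma)\,\alpha\,(I(u)+\gamma)&\ge R-o(1),\\
(1+\gamma)\,\wC\,[\alpha u+(1-\alpha)w]&\ge R+E-o(1),\\
(1+\gamma)\tfrac{L}{L-1}\,\wC\,[\alpha\theta(u)+(1-\alpha)\theta(w)]&\ge E-o(1),\\
(1+\gamma)\,\wC\,(1-\alpha)&\ge E-o(1).
\end{align*}
Let $N\to\infty$ and then $\gamma\to0$, along subsequences on which $(\alpha,u,w)$ converges. The limit satisfies $\alpha I(u)\ge R$ and $E\le\min\{\rho E_1,E_2,E_3\}$, where $\rho=\lim L_N/(L_N-1)$. Thus $E\le\rho F(R)$. Also $\alpha\ge R/C_0$, so $E\le E_3\le\wC(1-R/C_0)$.

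\subsubsection{Upper bound in Theorem \ref{th2}}
Apply Lemma~\ref{path} with $Q_i=q_iW_{q_i,1}+(1-q_i)W_{q_i,0}$. Inequalities \eqref{c1} and \eqref{c2} involve only $(S,S',U)$. If the leakage is at most $\eta=o(1)$, the law of this triple is within $2\eta$ of the product of its marginals. Hence there is a transcript with $\sigma>0$ and $\tau\le(1+\gamma)N$ for which both inequalities hold on a set of pairs $(s,s')\in[0,1)^2$ of measure $1-o(1)$.

Integrate over $(s,s')$. The $i$th summand of \eqref{c1} integrates to $I_{q_i}\le C$, and that of \eqref{c2} integrates to at most $G$. Therefore $\sigma C\ge a-o(N)$ and $\tau G\ge a+b-o(N)$. With \eqref{sigma}, these give
\[
\frac RC+\frac E{\wC}\le1+\gamma,\qquad R+E\le(1+\gamma)G.
\]
Letting $\gamma\to0$ completes the proof.

\subsection{Proof of the Remaining Parts of Theorem \ref{th1}}

Let $(\alpha,u,w)$ attain \eqref{F}, and fix $R'\in(0,R)$. By continuity, for large $K$ the mutual information across $W=W_{1/K}$ with input $\mathrm{Bern}(u)$ exceeds $R'/\alpha$. Let $\wC'$ be the divergence between the rows of $W$, which is the same in both directions. Let $E_1',E_2',E_3'$ be given by \eqref{Es} with $(\wC',R')$ in place of $(\wC,R)$.

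We analyze the procedure of Section~\ref{proc1}. Its cells have length at most $e^{-NR'}$. Since $d=o(N)$, Steps 1 and 2 use $o(N)$ queries, so a round uses $N+o(N)$.

\subsubsection{Privacy and error probability}
The degraded channel is always $W$, so a round is well defined even for a virtual target. Take $j,j^\circ\in\bbF_\ell^d$. We couple two rounds with targets $(j,\bt)$ and $(j+j^\circ,\bt)$.

Give them the same labeling, codewords, confirmation words, vectors $r_f$, and outcome of Step~1. In frame $f$, let the responses of the second round be those of the first, cyclically shifted by $\langle r_f,j^\circ\rangle$. As $W$ is memoryless, these responses have the right law provided that the two rounds use the same words $g_f$.

They do so in Step 2. The likelihoods of the indices are then translates of one another, so the uniform tie-breaking can be coupled to make the two estimates $\hat\jmath$ and $\hat\jmath+j^\circ$. After the estimated shifts are undone, the two rounds see identical responses. By induction over the blocks, they produce the same $\hat t_k$ and the same words. This holds whether or not the estimates are correct.

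The queries in the frames depend only on the labeling, the words and the vectors $r_f$, so they coincide. Moreover, the likelihood of $(j'+j^\circ,\bt')$ in the second round equals that of $(j',\bt')$ in the first. So the two rounds stop together and err together.

The law of the transcript given the offset therefore does not depend on the index, and Lemma~\ref{periodic} shows that the procedure is $L$-private. The random labeling makes the true label uniform. Hence the probabilities of stopping and of stopping wrongly equal, for every target, their averages under the uniform prior on all cells. The error probability is thus at most $e^{-b}$.

\subsubsection{Probability of stopping}
Let $(j,\bt)$ be the true cell. With probability $1-o(1)$ all estimates are correct:
\begin{itemize}
\item For $\hat t_0$, this is the law of large numbers.
\item For $j'\ne j$, the relative shifts $\langle r_f,j'-j\rangle$ are i.i.d.\ uniform. So in Step 2, $j'$ is at least as likely as $j$ with probability $e^{-\Omega(\sqrt{Nd})}$. A union bound over the $\ell^d$ indices applies because $d=o(N)$.
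\item For each of the $m$ blocks of Step 3, this is the channel coding theorem for i.i.d.\ random codes of rate $R'/\alpha+o(1)$.
\end{itemize}
It therefore suffices to analyze the ideal round, in which the words are assigned using $\bt$ in place of $\hat\bt$.

For $j'\in\bbF_\ell^d$ and $k\in\{0,\ldots,m\}$, let class $(j',k)$ consist of the cells $(j',\bt')$ whose label first differs from $\bt$ in coordinate $k$. It has at most $KM_0^{m-k+1}$ cells. Consider $\log(\Lambda(j,\bt)/\Lambda(j',\bt'))$ for a cell of this class.

Steps 1 and 2, together with block $k$ of Step 3 when $k\ge1$, contribute at least $-\kappa N/m-o(N)$. In all other frames, the cells of the class have identical answers. These frames contribute independent bounded terms. The mean of each term is $\wC'$ times the expected number of answers in that frame that differ from the true ones. The expected fractions of differing answers are
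\[
\begin{array}{c|cc|cc}
&\multicolumn{2}{c|}{\text{Step 3}}&\multicolumn{2}{c}{\text{Step 4}}\\
&\text{blocks}<k&\text{blocks}>k&\text{blocks}\le k&\text{blocks}>k\\ \hline
j'=j&0&u&1&w\\
j'\ne j&(1-\frac1\ell)\theta(u)&u&1-(1-\frac1\ell)\theta(w)&w
\end{array}
\]
For the second row, note that the relative shift is nonzero with probability $1-1/\ell$, and then the two compared bits are independent. Since $\theta\le1/2$, the third entry of that row is at least $\theta(w)$.

Put $\phi=k/m$ and apply Hoeffding's inequality with deviation $N/m$. With probability $1-e^{-\Omega(N)}$,
\[
\frac1N\log\frac{\Lambda(j,\bt)}{\sum_{c\in\text{class }(j',k)}\Lambda(c)}\ \ge\
-\zeta+(1-\phi)E_2'+\begin{cases}\phi E_3',&j'=j,\\ \phi E_1',&j'\ne j.\end{cases}
\]
Here $\zeta$ is $1/m+1/\ell$ times a constant that depends only on the channel. The size of the class accounts for the term $-R'$ in $E_2'$.

The only remaining cells are $(j',\bt)$ with $j'\ne j$. Their expected fractions are $(1-1/\ell)\theta(u)$ throughout Step 3 and $(1-1/\ell)\theta(w)$ throughout Step 4. So the same bound holds for each of them with right side $E_1'-\zeta$.

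There are at most $(m+2)\ell^d=e^{o(N)}$ bounds in all. A union bound shows that, with probability $1-o(1)$, the true cell satisfies \eqref{rule} with
\[
b=N\big(\min\{E_1',E_2',E_3'\}-2\zeta\big).
\]
The mean number of queries is therefore $N+o(N)$. Shortening the blocks by a factor $1-o(1)$ brings it below $N$ without affecting the argument. Now let $m,\ell,K\to\infty$ and $R'\to R$. A diagonal sequence of these procedures achieves $(R,F(R))$, which completes parts 1) and 2).

\subsubsection{The critical rate}
Identity \eqref{ident} with $u=1/2$ and $v=0$ gives $\wC/2>C_0$, so $g\in(0,1/2)$. We always have $E_1\le\wC/2$. The choice $\alpha=R/C_0$, $u=w=1/2$ gives
\[
F(R)\ge\min\{\wC/2-R,\ \wC(1-R/C_0)\}>0.
\]
Hence $F(0^+)=\wC/2$.

Since $I$ is strictly concave, $E_3\ge\wC(1-R/C_0)$ forces $\alpha=R/C_0$ and $u=1/2$. Put $r=\alpha/(1-\alpha)$. The conditions $E_1\ge E_3$ and $E_2\ge E_3$ become
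\[
r/2+\theta(w)\ge1,\qquad 1-w\le gr.
\]
Some $w$ satisfies both if and only if $r/2+\theta(\min\{gr,1/2\})\ge1$. The left side increases in $r$ and exceeds $1$ at $r=1/(2g)$. So the condition says that $r$ is at least the smaller root of $4g^2r^2-(1+4g)r+2=0$, namely
\[
r\ge\frac{4}{1+4g+\sqrt{1+8g-16g^2}}.
\]
Since $R=C_0r/(1+r)$, this is \eqref{Rc}.

\subsection{Proof of the Remaining Parts of Theorem \ref{th2}}

Fix $\alpha\in(R/C,1)$. Choose a rational $q$ near $p$ and a small $\gamma>0$ such that $\alpha(I_q-2\gamma)>R$. Run the procedure of Section~\ref{proc2} with $n=\lfloor\alpha N\rfloor$, $n'=N-1-n$ and $\log M=NR+O(1)$. The procedure treats all cells symmetrically, so its error probability is at most $e^{-b}$ for every target.

Let $c$ be the true cell. Define the \emph{ideal round} by drawing the tags from $P_{V|XY}(\cdot|x_i(c),Y_i)$. Couple it with the actual first round so that the two coincide when $\hat c=c$.

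\subsubsection{The ideal round reveals nothing}
Given the first $n$ queries, the ideal tags are i.i.d.\ with law $P_V$, whatever the value of $c$. This is because $V$ is independent of $X$ in \eqref{tag}. The confirmation query is a function of these queries and the tags. Hence the $N-1$ queries of the ideal round have a law $P^*$ that does not depend on the target.

It also follows that, for every cell $c'$, the pairs $(x_i(c'),V_i)$ are i.i.d.\ with law $P_X\times P_V$. The sum in \eqref{flag} then has mean $n\Delta_q$. By Hoeffding's inequality, each cell is flagged with probability $e^{-\Omega(N)}$.

\subsubsection{Unflagged rivals have little likelihood}
Let
\[
\Xi(c')=\prod_{i\in[n]}\frac{W_q(Y_i|x_i(c'))}{P_Y(Y_i)}.
\]
Fix $c'\ne c$. Given $(x^n(c),Y^n,V^n)$, the probability of any value of $x^n(c')$ is at most $(M/(M-1))^n\le2$ times its probability under $P_X^n$. Also,
\[
\sum_yP_{YV}(y,v)\,P_X(x)\,\frac{W_q(y|x)}{P_Y(y)}=P_{\bar XV}(x,v).
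\]
Let $\mathcal N$ be the set of pairs $(x^n,v^n)$ for which \eqref{flag} fails. On $\mathcal N$ we have $P_{\bar XV}^n\le e^{-n(\Delta_q-\gamma)}(P_X\times P_V)^n$ pointwise. Therefore
\begin{equation}
\bbE[\Xi(c')]\le2,\qquad
\bbE\big[\Xi(c')1\{c'\text{ unflagged}\}\big]\le2P_{\bar XV}^n(\mathcal N)\le2e^{-n(\Delta_q-\gamma)}. \label{key}
\end{equation}

\subsubsection{Stopping time and leakage}
In the ideal round, the following hold together with probability $1-e^{-\Omega(N)}$.
\begin{enumerate}
\item[(i)] The cell $c$ is unflagged and $\Xi(c)\ge e^{n(I_q-\gamma)}$. This follows from Hoeffding's inequality.
\item[(ii)] The sum of $\Xi(c')$ over $c'\ne c$ is at most $Me^{\gamma n}$, and the sum over unflagged $c'\ne c$ is at most $Me^{-n(\Delta_q-2\gamma)}$. This follows from \eqref{key} and Markov's inequality.
\item[(iii)] The confirmation query has size $q'\le e^{-\Omega(N)}$, again by Markov's inequality.
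\item[(iv)] We have $\prod_{i>n}W_{q'}(Y_i|1)/W_{q'}(Y_i|0)\le e^{-n'(\wC-\gamma)}$. Indeed, under (i) these responses are conditionally i.i.d.\ with law $W_{q',0}$. By (iii), continuity and (A), $D(W_{q',0}\|W_{q',1})\to\wC$, so Hoeffding's inequality applies.
\end{enumerate}
Since $\alpha(I_q-2\gamma)>R$, (i) and (ii) imply $\hat c=c$ for large $N$. The actual round then coincides with the ideal one. Unflagged cells answer the confirmation query as $c$ does, while flagged cells acquire the factor in (iv). Hence
\[
\sum_{c'\ne c}\frac{\Lambda(c')}{\Lambda(c)}\le Me^{-n(I_q-3\gamma)}\Big(e^{-n\Delta_q}+e^{-n'(\wC-\gamma)}\Big).
\]
So for large $N$ the true cell satisfies \eqref{rule} with
\[
b=N\Big[\alpha I_q-R+\min\{\alpha\Delta_q,(1-\alpha)\wC\}-5\gamma\Big].
\]

With probability $1-e^{-\Omega(N)}$, the procedure thus stops after one round, and its whole transcript equals the query sequence of the ideal round. It follows that $\|P_{U|S=s}-P^*\|\le e^{-\Omega(N)}$ for every $s$, and that
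\[
\bbE[\tau|S=s]\le\frac{N-1}{1-e^{-\Omega(N)}}\le N.
\]
Letting $\gamma\to0$ and $q\to p$, and using continuity in $\alpha$, proves the lower bound in \eqref{sandwich} and the claim about leakage. If $R\ge R_{\mathrm f}$, then $\alpha=R/C$ satisfies $\alpha\Delta\ge(1-\alpha)\wC$, which gives \eqref{full}.

\subsubsection{Zero rate}
Use only Step 1 and rule \eqref{rule}, with $n=N-1$ and a rational $q$ that attains $G$ to within $\gamma/2$. The queries of a round are then independent of the target.

For $c'\ne c$, the comparison with $P_X^n$ used above and Hoeffding's inequality give $\Lambda(c)/\Lambda(c')\ge e^{N(G-\gamma)}$, except with probability $2e^{-\nu N}$. Here $\nu>0$ depends on $\gamma$ but not on $R$. For $R<\nu$, a union bound shows that the first round stops with probability $1-e^{-\Omega(N)}$ when $b=N(G-R-2\gamma)$. The leakage is therefore $e^{-\Omega(N)}$, and $\Ef(R)\ge G-R-2\gamma$.

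Together with the upper bound in \eqref{sandwich}, this gives $\Ef(0^+)=G$. Finally, $G\le\wC/2$ because $q(1-q)\le1/4$.

\end{document}
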